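# The Optimal Covariance Constant in Debiased Layer-wise Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Layer-wise sampling speeds up graph convolutional networks by replacing a sum over $n$ neighbors with an unbiased weighted sum over $k$ of them. For importance probabilities $p$, Chen et al. (2023) construct coefficients whose variances are at most $\frac1k(\frac1{p_i}-1)$ and whose covariances are at most $\frac1k$ in absolute value. This paper determines the smallest constant that can replace $1/k$. Let $\lambda_k$ solve $\sum_i p_i/(p_i+\lambda_k)=k$. The optimal constant is
$$h_k=\frac{k\lambda_k}{k\lambda_k+k-1}$$
whenever $\max_i p_i\le k\lambda_k$, in particular whenever $\max_i p_i\le 1/(k+1)$. For every other $p$ it lies between $h_k$ and $h_{k-1}$. Unless $p$ is uniform, $h_k$ is strictly below the best worst-case factor $\frac{n-k}{k(n-1)}$, and it can be smaller by a factor of order $\sqrt k$. We also give a linear-time sampler whose variance guarantee is within one sample of optimal for every $p$.

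## 1 Introduction

Mini-batch training of a graph convolutional network (GCN) is expensive because each layer enlarges the set of nodes involved. Layer-wise methods such as FastGCN (Chen et al., 2018) and LADIES (Zou et al., 2019) limit this growth by keeping $k$ nodes per layer. Their implementations use weighted random sampling (WRS) without replacement, which biases the usual estimator. Chen et al. (2023, Section 5.6) remove the bias and prove that, with suitable averaging weights, the resulting coefficients satisfy
$$\operatorname{Var}(\beta_i)\le c\Big(\frac1{p_i}-1\Big),\qquad |\operatorname{Cov}(\beta_i,\beta_j)|\le c\quad(i\ne j) \tag{1}$$
with $c=1/k$. They also show that the covariances are nonpositive.

This guarantee has two limitations. First, sampling with replacement already achieves $1/k$, so the bound records no gain from drawing distinct nodes. Secondly, the constant ignores the shape of $p$.

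We address both by optimizing the sampler together with the coefficients. Section 3 shows that changing the coefficients alone is not enough. Section 4 contains the main result, Theorem 2, which gives the optimal $c$ in (1). Its proof rests on a lemma about pairwise independent sets, whose size need never fall more than one below an integer mean. Section 5 gives a linear-time algorithm. All proofs are in the appendices.

### 1.1 Background and Related Work

**Debiasing for WRS.** The estimator of Chen et al. (2023) is a weighted form of the ordered estimator of Raj (1956). Its Rao–Blackwellization is due to Murthy (1957); see also Kool et al. (2020). Balın and Çatalyürek (2023) instead use Poisson sampling, which has a random sample size.

**Finite population corrections.** Write
$$f_k=\frac{n-k}{k(n-1)}.$$
The random-group method of Rao, Hartley and Cochran (1962) achieves $c=f_k$ when $k$ divides $n$. Cheng and Li (1983) study its approximate minimaxity.

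The closest work is that of Wang and Li (2026). They obtain the factor $f_k$ in the positive semidefinite order for all $n,k,p$, and show that it is optimal in the worst case over $p$. Their theorem allows extra linear constraints, and they credit the unconstrained factor also to concurrent work, cited there as Zhang (2026). Their sampler uses the ellipsoid method and attains $(1+\varepsilon)f_k$. For a given $p$, their Corollary 8 keeps $j<k$ coordinates exactly and gives the factor
$$\frac{R_j\,(n-k)}{(k-j)(n-j-1)}, \tag{2}$$
where $R_j$ is the remaining probability mass. They identify the optimum for a given instance when the weights are uniform within constrained classes. We treat the unconstrained problem with non-uniform weights. We improve on both $f_k$ and (2) by factors that can be unbounded.

**Tools.** The quadratic form in our lower bound is familiar from the theory of $k$-locally positive semidefinite matrices (Blekherman et al., 2022; Johnston et al., 2022). The case $k=1$ of our pairwise independence lemma follows from the tight union bound of Ramachandra and Natarajan (2023).

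Our algorithm combines three known devices: Pareto keys (Rosén, 1997), threshold weights (Duffield et al., 2007; Cohen and Kaplan, 2008), and a size-biased first draw (Midzuno, 1951). Szegedy (2006) proved optimality up to one sample for priority sampling. His criterion is the sum of the per-item variances, whereas ours controls the whole covariance matrix.

## 2 Notations and Preliminaries

### 2.1 Layer-wise Sampling

Throughout, $n\ge3$, $1\le k\le n-1$, and $p$ is a probability vector on $[n]$ with positive entries. We write $p(S)=\sum_{i\in S}p_i$.

A GCN layer computes a matrix product $BC=\sum_iX_i$. Here $B$ contains the rows of the normalized adjacency matrix for the current nodes, and $C$ contains the transformed embeddings. The matrix $X_i$ is the product of column $i$ of $B$ and row $i$ of $C$.

A ***$k$-scheme*** is a square-integrable random vector $\beta\in\mathbb R^n$ with at most $k$ nonzero entries and $\mathbb E\beta=\mathbf 1$. It gives the unbiased estimator $\sum_i\beta_iX_i$. We call it *calibrated* if $\sum_ip_i\beta_i=1$ always. Put
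$$\Gamma=\operatorname{diag}(1/p_i)-\mathbf 1\mathbf 1^T,$$
which is the covariance of the coefficient vector of one importance-sampling draw. If $\operatorname{Cov}(\beta)\preceq c\Gamma$, then the variance bound in (1) holds, and summing over matrix entries gives
$$\mathbb E\Big\|\sum_i\beta_iX_i-BC\Big\|_F^2\le c\Big(\sum_i\frac{\|X_i\|_F^2}{p_i}-\|BC\|_F^2\Big). \tag{3}$$
Equality holds in (3) when $\operatorname{Cov}(\beta)=c\Gamma$.

We use two elementary facts. Cauchy–Schwarz gives, for every scheme,
$$\operatorname{Var}(\beta_i)\ge \frac1{\mathbb P(\beta_i\ne0)}-1. \tag{4}$$
For a calibrated scheme,
$$\operatorname{Cov}(\beta_i,\beta_j)\ge-c\ \text{ for all }i\ne j\quad\Longrightarrow\quad\operatorname{Cov}(\beta)\preceq c\Gamma. \tag{5}$$
Indeed, $\operatorname{diag}(p)\,(c\Gamma-\operatorname{Cov}\beta)\operatorname{diag}(p)$ has zero row sums and nonpositive off-diagonal entries, so it is a graph Laplacian.

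### 2.2 Optimal Constants

Let $c_k^*(p)$ be the infimum of the $c$ for which some $k$-scheme satisfies (1). Let $\gamma_k^*(p)$ be the corresponding infimum for $\operatorname{Cov}(\beta)\preceq c\Gamma$. Define $\lambda_k>0$ and $h_k$ by
$$\sum_{i=1}^n\frac{p_i}{p_i+\lambda_k}=k,\qquad h_k=\frac{k\lambda_k}{k\lambda_k+k-1}.$$
Jensen's inequality gives $(\|p\|_2^2+\lambda_k)^{-1}\le k\le(n^{-1}+\lambda_k)^{-1}$. Therefore
$$\frac1k-\|p\|_2^2\le\lambda_k\le\frac1k-\frac1n,\qquad \lambda_k<h_k\le f_k. \tag{6}$$
For $k\ge2$, we have $h_k=f_k$ only when $p$ is uniform.

## 3 Reconsider Weighted Random Sampling

WRS draws $I_1,I_2,\dots$ successively, each with probability proportional to $p$ among the indices not yet drawn. With $S_j=\{I_1,\dots,I_j\}$, the estimator of Chen et al. (2023) is
$$Y_j=(1-\alpha_j)Y_{j-1}+\alpha_j\Pi_j,\qquad \Pi_j=\sum_{i\in S_{j-1}}X_i+\frac{1-p(S_{j-1})}{p_{I_j}}X_{I_j},$$
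where $\alpha_1=1$. Their proof of (1) takes $\alpha_j=1/j$. We first find how far the variance bound can be improved, uniformly in $p$, with this sampler.

**Proposition 1.** *Let $m_k=\sum_{j=1}^k\frac{n-1}{n-j}$. With $\alpha_j=\frac{n-1}{(n-j)m_j}$, the coefficients of $Y_k$ satisfy $\operatorname{Cov}(\beta)\preceq\Gamma/m_k$ for all $p$ and $k$. Conversely, for every $c<1/m_k$ there is a $p$ for which no scheme supported on the first $k$ WRS draws satisfies the variance bound in (1).*

The proof is in Appendix C. For $k\ge2$ we have $f_k<1/m_k<1/k$. Better averaging weights thus help, but no choice of coefficients, including Murthy's, guarantees even $f_k$ under WRS.

## 4 Optimal Debiased Sampling

### 4.1 Analysis of Covariance

We now allow any sampler.

**Theorem 2.** *Let $2\le k\le n-1$.*

*(a) For every $p$, we have $c_k^*(p)\ge h_k$.*

*(b) Suppose $\max_ip_i\le k\lambda_k$, which holds whenever $\max_ip_i\le1/(k+1)$. Then there is a nonnegative calibrated $k$-scheme with*
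$$\operatorname{Var}(\beta_i)=h_k\Big(\frac1{p_i}-1\Big),\qquad\operatorname{Cov}(\beta_i,\beta_j)=-h_k\quad(i\ne j).$$
*Hence $c_k^*(p)=h_k$.*

*(c) For every $p$, there is a nonnegative calibrated $k$-scheme with*
$$\operatorname{Cov}(\beta)=\frac{\lambda_{k-1}}{1+\lambda_{k-1}}\,\Gamma.$$
*Hence $h_k\le c_k^*(p)<h_{k-1}$.*

The proof is in Appendix A.

**Remark.** For $k\ge3$, neither threshold in (b) can be enlarged by a constant factor. When $n=k+1$, the uniform vector meets both thresholds with equality. Yet no scheme attains $h_k$ if the entries of $p$ are distinct, however close to uniform they are (Appendix A.2).

### 4.2 Construction of the Coefficients

The optimal scheme in (b) selects a set $S$ of size $k$ and uses
$$\beta_i=\frac{1+\lambda_k/p_i}{p(S)+k\lambda_k}\,\mathbf 1\{i\in S\}. \tag{7}$$
The difficulty is to choose the law of $S$ so that all the covariances are exactly equal. The following lemma makes this possible.

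**Lemma 3.** *Let $r\ge0$ be an integer, and let $t\in[0,1]^n$ satisfy $\sum_it_i\ge r+1$. There is a random set $T\subseteq[n]$ with $|T|\ge r$ always, such that*
$$\mathbb P(i\in T)=t_i,\qquad\mathbb P(i,j\in T)=t_it_j\quad(i\ne j).$$

We apply the lemma with $t_i$ proportional to $p_i/(p_i+\lambda_k)$. We then take a uniform $k$-subset of $T$ and reweight its law.

### 4.3 Matrix Approximation Error

The same constants govern the best possible factor in the positive semidefinite order, and hence the guarantee (3).

**Corollary 4.** *For every $p$ and $2\le k\le n-1$,*
$$\lambda_k\le\gamma_k^*(p)\le\frac{\lambda_{k-1}}{1+\lambda_{k-1}}.$$
*The lower bound also holds for $k=1$. If $\|p\|_2^2\le k\lambda_k^2$, in particular if $\|p\|_2^2\le1/(3k)$, then $\gamma_k^*(p)=h_k$.*

The upper bounds use nonnegative calibrated schemes. The corollary therefore also applies to the instance-optimal constant of Wang and Li (2026) in the unconstrained case.

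## 5 Debiased Sampling in Linear Time

### 5.1 Sampling Algorithm

Lemma 3 is proved by a separation argument and does not supply a fast sampler. To obtain one, we replace $\lambda_k$ in (7) by a random threshold.

> **Algorithm 1: Anchored Pareto sampling.**
> **Input:** probabilities $p$, a number of anchors $a\in\{1,2\}$, and a sample size $k\ge a$.
> 1. Draw independent uniform variables $U_i$ on $(0,1)$, and set the keys $K_i=p_i(1-U_i)/U_i$.
> 2. Draw $a$ indices independently from $p$, and reset their keys to $+\infty$.
> 3. Let $S_k$ index the $k$ largest keys, and let $\tau_k$ be the $(k+1)$-th largest key.
> 4. Return $\displaystyle\beta_i=\frac{1+\tau_k/p_i}{p(S_k)+k\tau_k}\,\mathbf 1\{i\in S_k\}$.

With linear-time selection, the algorithm takes $O(n)$ arithmetic operations, of which $O(k)$ compute the coefficients. As in WRS, one ordering serves all sample sizes.

### 5.2 Analysis of Variance

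**Theorem 5.** *For every $p$, Algorithm 1 returns a nonnegative calibrated $k$-scheme.*

*(a) With one anchor, $\operatorname{Cov}(\beta_i,\beta_j)\ge-f_k$ for $i\ne j$, and $\operatorname{Cov}(\beta)\preceq f_k\Gamma$.*

*(b) With two anchors, $-1/k\le\operatorname{Cov}(\beta_i,\beta_j)\le0$ for $i\ne j$, and*
$$\operatorname{Cov}(\beta)\preceq\min\{1/k,\lambda_{k-1}\}\,\Gamma.$$

The proof is in Appendix B. Part (a) attains the known worst-case factor exactly, with a closed-form sampler. Part (b) keeps the variance and covariance bounds of Chen et al. (2023). Since $\lambda_{k-1}\le\gamma_{k-1}^*(p)$, its factor is also at least as good as that of every scheme with $k-1$ samples.

### 5.3 Effects of Adapting to the Probabilities

The gain can be large even when $k/n$ is small. Let $k\ge4$ and $n=k+k^2$. Give $k$ heavy nodes probability $q=(k-1)/k^2$ each, and give the remaining nodes probability $k^{-3}$ each. Since $q\le1/(k+1)$, Theorem 2(b) applies. Appendix C verifies the following comparison as $k\to\infty$.

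| Method | Constant in the variance bound |
|---|---|
| Guarantee of Chen et al. (2023) | $1/k$ |
| Guarantees $f_k$ and (2), for any $j$ | at least $(1-o(1))/k$ |
| Any scheme supported on $k$ WRS draws from $p$ | at least $(1-o(1))/(k\ln k)$ |
| Theorem 2, or Algorithm 1 with two anchors | at most $2k^{-3/2}$ |

## 6 Conclusion and Discussion

We have determined the best constant in (1) when $\max_ip_i\le k\lambda_k$, and located it within one sample for all $p$. A linear-time algorithm comes within one sample of the best guarantee in the positive semidefinite order.

Two questions remain open: the exact constant when $\max_ip_i>k\lambda_k$, and fast sampling from the exactly optimal law. Our results concern one aggregation step, and we make no empirical claim about trained networks.

## A Theoretical Analysis of the Optimal Constant

### A.1 Proof of Lemma 3

Suppose no such $T$ exists. Then the vector $\big((t_i)_i,(t_it_j)_{i<j}\big)$ lies outside the convex hull of the corresponding vectors of the sets of size at least $r$. Separation gives a polynomial
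$$\Phi(x)=b_0+\sum_ib_ix_i+\sum_{i<j}M_{ij}x_ix_j$$
with $\Phi(t)<0$ and $\Phi(\mathbf 1_T)\ge0$ whenever $|T|\ge r$. We regard $M$ as a symmetric matrix with zero diagonal.

**Step 1: a minimizer.** Minimize $\Phi$ over
$$\mathcal P=\Big\{x\in[0,1]^n:\sum_ix_i\ge r+1\Big\}.$$
Among the minimizers choose $x$ so that $F=\{i:0<x_i<1\}$ is as small as possible. Since $\Phi(x)<0$, the set $F$ is nonempty.

We claim that $\sum_ix_i=r+1$. Otherwise, for $i\in F$, both small changes of $x_i$ are feasible. As $\Phi$ is affine in $x_i$, its slope in that coordinate is zero. Raising $x_i$ to $1$ then gives a minimizer with a smaller $F$, a contradiction.

Put $s_i=1-x_i$ for $i\in F$. Then $z=\sum_{i\in F}s_i$ is an integer with $1\le z\le|F|-1$.

**Step 2: a Euclidean representation.** For $u\in\mathbb R^F$ with $\sum_iu_i=0$, the points $x\pm\varepsilon u$ are feasible for small $\varepsilon$. Hence the derivatives $\partial_i\Phi(x)$, $i\in F$, have a common value $\nu$, and $u^TMu\ge0$ for all such $u$.

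As in Schoenberg's classical embedding, the matrix with entries
$$\tfrac12(e_i-s/z)^TM(e_j-s/z),\qquad i,j\in F,$$
is therefore the Gram matrix of some vectors $v_i$. These satisfy $\sum_is_iv_i=0$ and $\|v_i-v_j\|^2=-M_{ij}$. Consequently, for every $u\in\mathbb R^F$,
$$\Phi(x+u)-\Phi(x)=\nu\sum_iu_i+\Big\|\sum_iu_iv_i\Big\|^2-\Big(\sum_iu_i\Big)\Big(\sum_iu_i\|v_i\|^2\Big). \tag{8}$$

Taking $u=s$, which is feasible, shows that $\nu\ge\sum_is_i\|v_i\|^2$.

Now let $Z\subseteq F$ have size $z+1$, and take $u=s-\mathbf 1_Z$. Then $\sum_iu_i=-1$, so $x+u$ is the indicator of a set of size $r$. By (8) and the bound on $\nu$,
$$0<\Phi(x+u)-\Phi(x)\le g(Z),\qquad g(Z):=\Big\|\sum_{i\in Z}v_i\Big\|^2-\sum_{i\in Z}\|v_i\|^2. \tag{9}$$

**Step 3: an exchange argument.** Choose $Z$ of size $z+1$ minimizing $g$, and put $Y=\sum_{i\in Z}v_i$. We show that
$$\|Y\|^2\le\sum_{i\in Z}x_i\|v_i\|^2. \tag{10}$$
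This gives $g(Z)\le0$ and contradicts (9).

If $Z=F$, then $\sum_{i\in Z}x_i=1$ and $Y=\sum_{i\in Z}x_iv_i$. So (10) follows from convexity.

Otherwise, put $\rho=\sum_{j\in F\setminus Z}s_j>0$ and $Y'=\sum_{i\in Z}s_iv_i$. Then
$$\sum_{i\in Z}x_i=1+\rho,\qquad\sum_{i\in Z}x_iv_i=Y-Y',\qquad\sum_{j\in F\setminus Z}s_jv_j=-Y'.$$
Exchanging $i\in Z$ for $j\in F\setminus Z$ changes $g$ by $2\langle Y-v_i,v_j-v_i\rangle$, which is therefore nonnegative. Multiplying by $x_is_j/2$ and summing yields
$$\begin{aligned}
0&\le\sum_{i\in Z}x_i\langle Y-v_i,\,-Y'-\rho v_i\rangle\\
&=-\langle\rho Y+Y',Y'\rangle-\rho\langle Y,Y-Y'\rangle+\rho\sum_{i\in Z}x_i\|v_i\|^2\\
&=-\|Y'\|^2-\rho\Big(\|Y\|^2-\sum_{i\in Z}x_i\|v_i\|^2\Big).
\end{aligned}$$
This proves (10). ∎

### A.2 Proof of Theorem 2

We first convert a second-moment identity into a calibrated scheme.

**Lemma 6.** *Let $u\ge0$ be a random vector with at most $k$ nonzero entries and*
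$$\mathbb E\,uu^T=\mathbf 1\mathbf 1^T+\theta\operatorname{diag}(1/p_i),\qquad\theta>0.$$
*Then there is a nonnegative calibrated $k$-scheme with covariance $\frac{\theta}{1+\theta}\Gamma$.*

*Proof.* Let $U=p^Tu$. Then $\mathbb E[uU]=(1+\theta)\mathbf 1$ and $\mathbb EU^2=1+\theta$. Also, $U=0$ only when $u=0$. Reweight the law by the density $U^2/(1+\theta)$ and set $\beta=u/U$. Under the new law, $\beta$ has mean $\mathbf 1$ and second moment $\mathbb E[uu^T]/(1+\theta)$. Subtracting $\mathbf 1\mathbf 1^T$ gives the claim. ∎

Write $\pi_i=p_i/(p_i+\lambda_k)$. Then $\sum_i\pi_i=k$ and $\pi_i(1-\pi_i)=\lambda_k\pi_i^2/p_i$.

**Part (a).** Let $A=k\operatorname{diag}(\pi_i^2)-\pi\pi^T$. The two identities above give
$$\begin{aligned}
\operatorname{tr}\big(A(\mathbf 1\mathbf 1^T+c\Gamma)\big)&=(1-c)\Big(k\sum_i\pi_i^2-k^2\Big)+c(k-1)\sum_i\frac{\pi_i^2}{p_i}\\
&=\big(c(k-1)-(1-c)k\lambda_k\big)\sum_i\frac{\pi_i^2}{p_i}.
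\end{aligned} \tag{11}$$
This is nonnegative exactly when $c\ge h_k$.

Let a $k$-scheme satisfy (1). Cauchy–Schwarz on its support gives $\beta^TA\beta\ge0$. The matrix $A$ has positive diagonal entries and negative off-diagonal entries, so (1) implies
$$0\le\mathbb E\,\beta^TA\beta\le\operatorname{tr}\big(A(\mathbf 1\mathbf 1^T+c\Gamma)\big). \tag{12}$$
Hence $c\ge h_k$.

**Part (b).** If $\max_ip_i\le1/(k+1)$, then (6) gives $k\lambda_k\ge1-k\max_ip_i\ge\max_ip_i$. This proves the stated sufficient condition.

The hypothesis $\max_ip_i\le k\lambda_k$ says that $t_i=\frac{k+1}{k}\pi_i\le1$ for all $i$. Since $\sum_it_i=k+1$, Lemma 3 provides a pairwise independent set $T$ with marginals $t$ and $|T|\ge k$. Let $S$ be a uniform $k$-subset of $T$, and put
$$u_i=\sqrt{\frac{|T|(|T|-1)}{k(k-1)}}\;\frac{\mathbf 1\{i\in S\}}{t_i}.$$
For $i\ne j$, we have $\mathbb Eu_iu_j=\mathbb P(i,j\in T)/(t_it_j)=1$. On the diagonal,
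$$\mathbb Eu_i^2=\frac{\mathbb E[\mathbf 1\{i\in T\}(|T|-1)]}{(k-1)t_i^2}=\frac{k+1-t_i}{(k-1)t_i}=1+\frac{k\lambda_k}{(k-1)p_i}.$$
Lemma 6 with $\theta=k\lambda_k/(k-1)$ gives covariance $h_k\Gamma$. The resulting coefficients are those in (7).

**Part (c).** Put $t_i=p_i/(p_i+\lambda_{k-1})$, so that $\sum_i(1-t_i)=n-k+1$. Apply Lemma 3 to $\mathbf 1-t$ and take the complement. This gives a pairwise independent set $T$ with marginals $t$ and $|T|\le k$.

The vector $u_i=\mathbf 1\{i\in T\}/t_i$ satisfies the hypothesis of Lemma 6 with $\theta=\lambda_{k-1}$. Finally, $\lambda_{k-1}<h_{k-1}$ by (6). ∎

**Sharpness of the condition.** Let $n=k+1\ge4$, and suppose a scheme satisfies (1) with $c=h_k$. Both inequalities in (12) are then equalities.

The second equality forces $\mathbb E\beta_i\beta_j=1-h_k$ for $i\ne j$. The first forces $\pi_i\beta_i=\zeta\,\mathbf 1\{i\ne L\}$ for a random scalar $\zeta$ and a random index $L$. Thus
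$$(1-h_k)\pi_i\pi_j=\mathbb E\zeta^2-\mathbb E[\zeta^2;L=i]-\mathbb E[\zeta^2;L=j].$$
It follows that $\pi_1\pi_2+\pi_3\pi_4=\pi_1\pi_4+\pi_2\pi_3$, that is, $(\pi_1-\pi_3)(\pi_2-\pi_4)=0$. This is impossible when the $p_i$ are distinct.

### A.3 Proof of Corollary 4

Let a $k$-scheme satisfy $\operatorname{Cov}(\beta)\preceq c\Gamma$. By (4), $\mathbb P(\beta_i\ne0)\ge p_i/(p_i+c)$. These probabilities sum to at most $k$, so $c\ge\lambda_k$. The general upper bound is Theorem 2(c).

Now assume $\|p\|_2^2\le k\lambda_k^2$. Then $\max_ip_i\le k\lambda_k$, so Theorem 2(b) gives $\gamma_k^*\le h_k$.

For the reverse inequality, note that $\lambda_k\pi_i=p_i-p_i\pi_i$. If $p^Tx=0$, then
$$(\pi^Tx)^2=\lambda_k^{-2}\Big(\sum_ip_i\pi_ix_i\Big)^2\le k\sum_i\pi_i^2x_i^2.$$
So $A$ is positive semidefinite on $p^\perp$.

The matrix $N=c\Gamma-\operatorname{Cov}(\beta)$ is positive semidefinite. Since $\Gamma p=0$, we have $p^TNp\le0$, so the range of $N$ lies in $p^\perp$. Therefore
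$$\operatorname{tr}\big(A(\mathbf 1\mathbf 1^T+c\Gamma)\big)=\mathbb E\,\beta^TA\beta+\operatorname{tr}(AN)\ge0,$$
and (11) gives $c\ge h_k$.

Finally, if $\|p\|_2^2\le1/(3k)$, then (6) gives $k\lambda_k^2\ge4/(9k)\ge\|p\|_2^2$. ∎

## B Theoretical Analysis of Algorithm 1

### B.1 Three Lemmas on Pareto Keys

A *key of weight $y$* is a random variable $K$ with $\mathbb P(K>x)=y/(y+x)$ for $x\ge0$. Let $\mathbb E_0$ refer to independent keys of weights $p_i$, with no anchors. Let $\mathbb E_J$ refer to the same keys with those in $J$ reset to $+\infty$. Put $S_n=[n]$, $\tau_n=0$, and
$$w_i=(p_i+\tau_k)\mathbf 1\{i\in S_k\},\qquad W_k=\sum_iw_i.$$
Then $p_i\beta_i=w_i/W_k$.

The first lemma is the standard rank-conditioning argument (Duffield et al., 2007; Cohen and Kaplan, 2008).

**Lemma 7.** *If $|J|\le k$ and $\psi\ge0$ is a function of $(S_k,\tau_k)$, then*
$$\mathbb E_0\Big[\psi\prod_{i\in J}\frac{w_i}{p_i}\Big]=\mathbb E_J\psi.$$

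*Proof.* Fix the keys outside $J$, and let $x$ be the $(k+1-|J|)$-th largest of them. We have $J\subseteq S_k$ exactly when all keys in $J$ exceed $x$. This has probability $\prod_{i\in J}p_i/(p_i+x)$. On that event $\tau_k=x$, and $(S_k,\tau_k)$ is unchanged by anchoring $J$. ∎

**Lemma 8.** *Take $r\ge1$ independent keys of weights $y_1,\dots,y_r\in(0,1)$. Let $\xi$ be the smallest key and $L$ its index. Then $D=1-y_L+(r+1)\xi$ satisfies*
$$\mathbb E\frac1D\ge\frac{r(r+2)}{(r+1)^2}.$$

*Proof.* Let $G(x)=\prod_ly_l/(y_l+x)$ be the survival function of $\xi$, and put $\phi=G(\xi)^{1/r}$. Since $G(\xi)$ is uniform, $\mathbb E\phi=r/(r+1)$ and $\mathbb E\phi^2=r/(r+2)$.

The pair $(\xi,L)$ has density $G(x)/(y_l+x)$. Hence
$$\begin{aligned}
\mathbb E[\phi^2(D-1)]&=\int_0^\infty G^{1+2/r}\Big((r+2)\sum_l\frac{x}{y_l+x}-r\Big)dx\\
&=-r\big[xG(x)^{1+2/r}\big]_0^\infty=0.
\end{aligned}$$
Cauchy–Schwarz now gives $\mathbb E[1/D]\ge(\mathbb E\phi)^2/\mathbb E[\phi^2D]=r(r+2)/(r+1)^2$. ∎

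**Lemma 9.** *For $1\le r\le n-1$, we have $\mathbb E_0\tau_r\le\lambda_r$.*

*Proof.* Divide all keys by $\lambda_r$, and let $X$ be the $(r+1)$-th largest rescaled key. We must show that $\mathbb EX\le1$.

Order the indices so that $\pi_l=p_l/(p_l+\lambda_r)$ is nondecreasing. Put $v_l=\pi_l(1-\pi_l)$ and $\ell_l(x)=\pi_l+(1-\pi_l)x$. Key $l$ exceeds $x$ with probability $\pi_l/\ell_l(x)$.

Let $N$ count the keys above $1$, and let $N_l$ count those other than key $l$. Define
$$a_l=\mathbb P(N_l=r),\qquad\delta_l=\mathbb P(N_l=r-1)-a_l.$$
Then $\mathbb P(N=r)=a_l+\pi_l\delta_l$ for every $l$. Since $\sum_l\pi_l=r$, expanding $\mathbb E[(N-r)\mathbf 1\{N=r\}]=0$ key by key gives $\sum_lv_l\delta_l=0$.

Let $R(x)=x^{n-r}/\prod_l\ell_l(x)$. Summing over the index of the $(r+1)$-th largest key shows that $X$ has density
$$\frac{R(x)}x\sum_l\frac{v_la_l}{\ell_l(x)}.$$
Moreover, $R$ vanishes at $0$ and at $\infty$, and
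$$R'(x)=\frac{R(x)}x\sum_l\frac{v_l(1-x)}{\ell_l(x)}.$$
Thus the convergent integrals
$$g_l=\int_0^\infty\frac{R(x)}x\,\frac{x-1}{\ell_l(x)}\,dx$$
satisfy $\sum_lv_lg_l=0$. It follows that
$$1-\mathbb EX=-\sum_lv_la_lg_l=\sum_lv_l\pi_l\delta_lg_l. \tag{13}$$

Call a sequence $(e_l)$ *rising* if $l<m$ and $e_l\ge0$ imply $\pi_me_m\ge\pi_le_l$. The sequence $g$ is rising, because $(x-1)/(\pi+(1-\pi)x)$ is nondecreasing in $\pi$.

The sequence $\delta$ is also rising. Fix $l<m$, and let $Q_j$ be the probability that exactly $j$ keys other than $l,m$ exceed $1$. Then
$$\delta_l=(1-\pi_m)(Q_{r-1}-Q_r)+\pi_m(Q_{r-2}-Q_{r-1}),$$
$$\pi_m\delta_m-\pi_l\delta_l=a_l-a_m=(\pi_m-\pi_l)(Q_{r-1}-Q_r).$$
A sum of independent Bernoulli variables is unimodal. So $Q_r>Q_{r-1}$ would imply $Q_{r-1}\ge Q_{r-2}$, and hence $\delta_l<0$. Therefore $\delta_l\ge0$ forces $Q_{r-1}\ge Q_r$, as required.

Both sequences have a nonnegative term, since their $v$-weighted sums vanish. Name them $e,e'$ so that the first nonnegative term of $e$, at index $m$, comes no earlier than that of $e'$. Put $C=\pi_me'_m\ge0$. For $l<m$ we have $e_l<0$ and $\pi_le'_l\le C$. For $l\ge m$ we have $e_l\ge0$ and $\pi_le'_l\ge C$. Hence
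$$\sum_lv_l\pi_le_le'_l\ge C\sum_lv_le_l=0,$$
and (13) completes the proof. ∎

### B.2 Proof of Theorem 5

Nonnegativity, calibration and the support size are immediate. Write $W=W_k$ and $\tau=\tau_k$.

**One anchor.** By Lemma 7, the law of $(S_k,\tau)$ has density $\sum_iw_i=W$ relative to the unanchored law. The same lemma gives $\mathbb E\beta_i=\mathbb E_0[w_i/p_i]=1$.

For $k=1$, the off-diagonal covariances equal $-1=-f_1$. For $k\ge2$ and $i\ne j$, Lemma 7 gives
$$\mathbb E\beta_i\beta_j=\mathbb E_{\{i,j\}}[1/W_k].$$

Under $\mathbb E_{\{i,j\}}$, condition on $(S_m,\tau_m)$, where $k<m\le n$. The $m-2$ variables $(K_l-\tau_m)/W_m$, for $l\in S_m\setminus\{i,j\}$, are independent keys of weights $y_l=(p_l+\tau_m)/W_m$. If $\xi$ is their minimum and $L$ its index, then
$$W_{m-1}=W_m\big(1-y_L+(m-1)\xi\big).$$
Applying Lemma 8 at each step, and using $W_n=1$, we obtain
$$\mathbb E\beta_i\beta_j\ge\prod_{m=k+1}^n\frac{m(m-2)}{(m-1)^2}=\frac{n(k-1)}{k(n-1)}=1-f_k.$$
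Together with (5), this proves (a).

**Two anchors.** The two anchors may coincide. By Lemma 7, the density is now
$$\sum_{i\ne j}w_iw_j+\sum_ip_iw_i=W(W-\tau).$$
Consequently,
$$p_i\,\mathbb E\beta_i=\mathbb E_0[w_i(W-\tau)]=\mathbb E_0\Big[w_i\Big(p_i+\sum_{j\ne i}w_j\Big)\Big]=p_i.$$
For $i\ne j$, Lemma 7 gives $\mathbb E\beta_i\beta_j=1-\mathbb E_{\{i,j\}}[\tau/W]$. Since $W\ge k\tau$, the covariance lies in $[-1/k,0]$. By (5), $\operatorname{Cov}(\beta)\preceq\Gamma/k$.

For the remaining bound, Lemma 7 gives $\mathbb E_0w_iw_j=p_ip_j$ for $i\ne j$, and $\mathbb E_0w_i^2=p_i^2+p_i\mathbb E_{\{i\}}\tau$. With $i$ anchored, $\tau$ is the $k$-th largest of the other keys. This is at most the $k$-th largest of all the original keys. Lemma 9 therefore gives
$$\mathbb E_{\{i\}}\tau\le\mathbb E_0\tau_{k-1}\le\lambda_{k-1}.$$

Given $x\in\mathbb R^n$, put $z_i=x_i/p_i-\sum_jx_j$. Then $\sum_ip_iz_i=0$ and $\sum_ip_iz_i^2=x^T\Gamma x$. Hence
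$$\begin{aligned}
\operatorname{Var}(x^T\beta)&=\mathbb E_0\Big[\Big(1-\frac\tau W\Big)\Big(\sum_iw_iz_i\Big)^2\Big]\\
&\le\mathbb E_0\Big(\sum_iw_iz_i\Big)^2=\sum_ip_iz_i^2\,\mathbb E_{\{i\}}\tau\le\lambda_{k-1}\,x^T\Gamma x.
\end{aligned}$$
This proves (b). ∎

## C Comparison with Weighted Random Sampling

### C.1 Proof of Proposition 1

It suffices to consider scalar $X_i=x_i$. Put $z_i=x_i/p_i$ and
$$V(J)=\sum_{i<j,\ i,j\in J}p_ip_j(z_i-z_j)^2,$$
so that $V([n])=x^T\Gamma x$. Given the earlier draws, $\Pi_j$ has mean $\sum_ix_i$ and variance $V([n]\setminus S_{j-1})$. In particular, the $\Pi_j$ are uncorrelated.

Let $|J|=m\ge3$, and draw $I$ from $q_i=p_i/p(J)$, $i\in J$. Let $\bar z$ and $\sigma^2$ be the mean and variance of $z_I$, and let $b=\min_iq_i$. Then $V(J)=p(J)^2\sigma^2$. The pair $\{i,j\}$ is removed with probability $q_i+q_j$, so
$$V(J)-\mathbb EV(J\setminus\{I\})=p(J)^2\sum_iq_i^2\big((z_i-\bar z)^2+\sigma^2\big)\ge(b+\|q\|_2^2)V(J).$$
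Since $m\ge3$,
$$b+\|q\|_2^2\ge b+\frac{(1-b)^2}{m-1}\ge\frac1{m-1}.$$
Iterating gives $\operatorname{Var}(\Pi_j)\le\frac{n-j}{n-1}\,x^T\Gamma x$ for $j\le n-1$. The stated $\alpha_j$ give $Y_k=m_k^{-1}\sum_{j\le k}\frac{n-1}{n-j}\Pi_j$. Hence $\operatorname{Var}(Y_k)\le x^T\Gamma x/m_k$.

For the converse, let $p_1=\varepsilon$ and make the other entries equal. Then
$$\mathbb P(1\in S_k)=1-\prod_{j=1}^k\Big(1-\frac{\varepsilon}{\varepsilon+(1-\varepsilon)\frac{n-j}{n-1}}\Big)=m_k\varepsilon+O(\varepsilon^2).$$
By (4), the variance bound in (1) requires $c\ge1/m_k-O(\varepsilon)$. Let $\varepsilon\to0$. ∎

### C.2 The Example in Section 5.3

After keeping $j<k$ nodes, the remaining mass is at least $(k-j)q$. So (2) is at least $q(n-k)/(n-1)=(1-o(1))/k$. The case $j=0$ is $f_k$.

WRS orders the nodes by independent exponential clocks with rates $p_i$. A light node is among the first $k$ only if its clock rings before the last heavy clock. That time has mean $H_k/q$, where $H_k=\sum_{j\le k}1/j$. The inclusion probability of a light node is thus at most $k^{-3}H_k/q$. By (4), this forces
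$$c\ge\frac q{H_k}-k^{-3}=\frac{1-o(1)}{k\ln k}.$$

Finally, take $\lambda=2k^{-3/2}$. For $k\ge4$ we have $q+\lambda\le2/k$, and therefore
$$\sum_i\frac{p_i}{p_i+\lambda}\le k-\frac{k\lambda}{q+\lambda}+\frac1{k\lambda}\le k-\frac{\sqrt k}2\le k-1.$$
Hence $\lambda_{k-1}\le2k^{-3/2}$. Theorem 2 gives $h_k<\lambda_{k-1}$, and Theorem 5(b) gives the same bound for Algorithm 1. ∎
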